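# Quantile Frames: A Dichotomy for Constant-Factor Approximation of Retraction and Terminal Labeling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

It is an open problem to determine which minimum constraint satisfaction problems (Min CSPs) have constant-factor approximation algorithms. A near-unanimity polymorphism is known to be necessary, but the general algorithms available require a lattice structure. We settle the problem for *terminal labeling*, where constraints are satisfied whenever their arguments agree and some variables have prescribed labels. For every finite label set and constraints of any arity, such a problem has a constant-factor approximation if and only if it has a near-unanimity polymorphism, unless P = NP. This covers retraction onto every finite poset and every reflexive digraph. Under the Unique Games Conjecture, we also classify retraction onto all undirected graphs without isolated vertices. The algorithm rests on an idea from multivariate stochastic dominance: many pairwise couplings can be replaced by one map per distribution from a common reference. We construct such maps, which we call a *quantile frame*, and use them to round the basic linear program with an explicit ratio.

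## 1 Introduction

Many optimization problems ask us to complete a partial labeling while violating as few constraints as possible. In multiway cut, adjacent vertices should receive equal labels. In ranking with several criteria, labels lie in a partial order and should respect observed comparisons. Both are instances of Min CSP, in which a fixed set of relations, the *language*, specifies the available constraints.

Which languages allow a constant-factor approximation? This question was studied by Dalmau and Krokhin (2013) and is the subject of Dalmau, Krokhin, and Manokaran (2018). The main positive results are of four kinds:

- Boolean languages, treated by Khanna et al. (2001);
- Cut and metric labeling problems, with problem-specific roundings (Călinescu, Karloff, and Rabani 2000; Kleinberg and Tardos 2002);
- Lattice-based languages, preserved up to homomorphic equivalence by lattice operations (Kun et al. 2012; Dalmau and Krokhin 2013) or, more generally, by the set operation $x\cap(y\cup z)$ (Dalmau, Krokhin, and Manokaran 2018);
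- A particular three-element language, also treated in the last paper.

On the negative side, Dalmau, Krokhin, and Manokaran show that a near-unanimity polymorphism is necessary. For languages that have one, Dalmau et al. (2019) violate an $O(\varepsilon^c)$ fraction of the constraints when the optimum violates an $\varepsilon$ fraction, with $c<1$ depending on the language. A constant factor means $c=1$. Under the Unique Games Conjecture (UGC), this is not always attainable, as Min UnCut shows.

We close this gap for all *reflexive* languages, whose relations contain every constant tuple, together with constraints that prescribe labels. This is a broad class: every finite-domain CSP is polynomially equivalent, as a decision problem, to retraction onto a poset (Feder and Vardi 1998). The classification for arbitrary languages remains open.

Our starting point is the approach of van der Laag et al. (2025) to stochastic dominance. They observe that couplings computed separately for each pair of distributions need not fit together. They instead represent each distribution by a quantile map from one common reference and compare these maps pointwise. A solution of the linear relaxation of a Min CSP has the same defect, since it supplies a separate coupling for each constraint. Rounding it amounts to placing all its distributions in a common frame.

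Exact quantile maps cannot do this, even for two binary objectives (Section 2). We therefore give up exact marginals and ask for stability instead. In Section 3, we give each distribution a finite *rank vector*, computed from one shared uniform variable. Rank inequalities pass along paths of any length without loss, and lose at most one unit when two branches meet. Near-unanimity bounds the number of branches that matter. Section 4 turns this into the frame and the dichotomy, and Section 5 gives applications, including languages beyond the lattice-based theorems.

## 2 Background

Throughout, $A$ is a set of $d\ge2$ labels, $\Delta(A)$ is the set of distributions on $A$, and $\mathrm{TV}$ is total variation distance.

### 2.1 Minimum Constraint Satisfaction Problems

A *language* $\Gamma$ is a finite set of relations on $A$. We write $\Gamma^+$ for $\Gamma$ together with equality and all singleton relations $\{a\}$. A constraint $x\in\{a\}$ is a *pin*. Let $r\ge2$ be the largest arity in $\Gamma^+$.

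An instance of $\operatorname{MinCSP}(\Gamma^+)$ consists of variables and weighted constraints. A constraint $c$ has a relation $R_c\in\Gamma^+$, a tuple of variables $(x_{c,1},\dots,x_{c,r_c})$, and a rational weight $w_c\ge0$. We seek a labeling that minimizes the weight of the violated constraints.

The *basic linear program* (BLP) chooses $p_x\in\Delta(A)$ for each variable and $\pi_c\in\Delta(A^{r_c})$ for each constraint:

$$
\min\ \sum_c w_c\,\pi_c(A^{r_c}\setminus R_c)
\quad\text{subject to: the $i$-th marginal of $\pi_c$ is }p_{x_{c,i}}. \tag{1}
$$

Its value is at most the optimum of the instance.

**Definition 1.** A relation is *reflexive* if it contains $(a,\dots,a)$ for every $a\in A$. It is *full* if each of its coordinate projections is $A$. A language is reflexive, or full, if all its relations are. Reflexive languages are full.

**Definition 2.** An operation on $A$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise to tuples of any $R\in\Gamma$, it returns a tuple of $R$. An operation $g:A^{k+1}\to A$, $k\ge2$, is *near-unanimity* (NU) if it returns $a$ whenever at least $k$ arguments equal $a$.

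An NU polymorphism of $\Gamma$ is also one of $\Gamma^+$. Whether one exists is decidable (Barto 2013). We use two published hardness results.

**Theorem 1 (Dalmau, Krokhin, and Manokaran 2018).** *If $\Gamma$ has no NU polymorphism, then $\operatorname{MinCSP}(\Gamma^+)$ has no polynomial-time constant-factor approximation unless P = NP.*

**Theorem 2 (Ene, Vondrák, and Wu 2013).** *Under the UGC, it is NP-hard to approximate $\operatorname{MinCSP}(\Gamma^+)$ within any factor smaller than the integrality gap of the BLP.*

### 2.2 Stochastic Dominance and Common References

Suppose that $A$ is partially ordered. We write $p\preceq q$ if $p(S)\le q(S)$ for every upper set $S$. Equivalently, $p$ and $q$ have a coupling supported on the relation $\le$ (Strassen 1965). The BLP thus relaxes an order constraint to stochastic dominance.

On a chain, evaluating all quantile functions at one uniform variable realizes every dominance relation simultaneously. On general posets this is impossible (Fill and Machida 2001).

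**Example 1.** On $\{0,1\}^2$, let $X_1,X_2,Y_1,Y_2$ be uniform on

$$
\{00,01\},\qquad\{00,10\},\qquad\{01,10\},\qquad\{00,11\},
$$

respectively. Each $Y_j$ stochastically dominates each $X_i$. Suppose that all four inequalities $X_i\le Y_j$ hold almost surely. Those involving $Y_1$ force $X_1=01$ exactly when $X_2=00$. Those involving $Y_2$ force $X_1=01$ exactly when $X_2=10$, a contradiction.

## 3 Trees and Ranks

We first reduce satisfiability to a question about trees with few pins, and then introduce the ranks that control such trees.

### 3.1 Trees

Let $I$ be a finite unweighted instance made of $\Gamma$-constraints and pins. Its incidence graph joins each constraint to its variables, with one edge per position. A *tree over $I$* is a finite instance $T$ whose incidence graph is a tree, together with a map from its variables to those of $I$ that sends constraints to constraints.

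We call the variables of $T$ *vertices*, and say that a vertex lies *over* its image. The *range* of a vertex is the set of labels it takes in solutions of $T$.

**Definition 3.** The language $\Gamma$ has *tree duality* if every such instance $I$ is satisfiable whenever all trees over $I$ are.

The next lemma is the standard near-unanimity argument (Baker and Pixley 1975).

**Lemma 3.** *Let $\Gamma$ have a $(k+1)$-ary NU polymorphism $g$. An instance is satisfiable if it is satisfiable whenever at most $k$ of its pins are retained.*

*Proof.* Otherwise, take a minimal unsatisfiable set of pins, which has at least $k+1$ members. Omit $k+1$ of them one at a time, obtaining solutions $s_0,\dots,s_k$. Then $g(s_0,\dots,s_k)$ satisfies the $\Gamma$-constraints and the entire set of pins, a contradiction. ∎

We regard an undirected graph, with loops allowed, as the language consisting of its edge relation.

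**Theorem 4.** *Suppose that $\Gamma$ has an NU polymorphism. Then $\Gamma$ has tree duality if either*

*(i) $\Gamma$ is reflexive, or*

*(ii) $\Gamma$ is an undirected graph with a loop and no isolated vertices.*

Part (i) is due to Larose and Zádori (1997) for posets and to Maróti and Zádori (2012) for reflexive digraphs. Appendix A gives a self-contained proof of the whole statement. It adapts the absorption method of Barto and Kozik (2014) and is closely related to the constant-tuple theorem of Barto, Kozik, and Willard (2012).

### 3.2 Ranks

Fix $k\ge2$. From now on, $U$ is uniform on $[0,1)$.

**Definition 4.** The *rank vector* of $p\in\Delta(A)$ at $u\in[0,1)$ is

$$
\rho_p^u(S)=\big\lfloor k(1-p(S))+u\big\rfloor,\qquad S\subseteq A.
$$

Ranks lie in $\{0,\dots,k\}$, and $\rho_p^u(\emptyset)=k$. A set of rank less than $k$ is therefore nonempty.

**Lemma 5.**

*(i) For all $p,q$, we have $\mathbb P(\rho_p^U\ne\rho_q^U)\le k2^{d-1}\,\mathrm{TV}(p,q)$.*

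*(ii) If $t\ge1$ and $1-p(S)\le\sum_{i=1}^t(1-p_i(S_i))$, then for every $u$,*

$$
\rho_p^u(S)+1\le\sum_{i=1}^t\big(\rho_{p_i}^u(S_i)+1\big).
$$

*Proof.* (i) The ranks of $S$ differ with probability at most $k|p(S)-q(S)|$. Couple $X\sim p$ and $Y\sim q$ with $\mathbb P(X\ne Y)=\mathrm{TV}(p,q)$. Exactly $2^{d-1}$ sets separate two distinct labels, so $\sum_S|p(S)-q(S)|\le2^{d-1}\mathrm{TV}(p,q)$.

(ii) Put $n_i=\rho_{p_i}^u(S_i)+1$. Then $k(1-p_i(S_i))<n_i-u$, and hence

$$
k(1-p(S))+u<\sum_i n_i-(t-1)u\le\sum_i n_i .
$$

Taking the integer part proves the claim. ∎

For $t=1$, part (ii) incurs no loss. This is why all distributions must share the same $u$: rounding errors would otherwise accumulate along paths.

## 4 Quantile Frames

**Definition 5.** An *$L$-stable quantile frame* for $\Gamma^+$ assigns a measurable map $Q_p:[0,1)\to A$ to each $p\in\Delta(A)$, with two properties.

- *Coherence:* if $p_1,\dots,p_m$ have a coupling supported on $R\in\Gamma^+$, then $(Q_{p_1}(u),\dots,Q_{p_m}(u))\in R$ for every $u$.
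- *Stability:* $\mathbb P(Q_p(U)\ne Q_q(U))\le L\,\mathrm{TV}(p,q)$ for all $p,q$.

In particular, $Q_{\delta_a}\equiv a$. We do not require that $Q_p(U)$ have law $p$.

Restricted to empirical distributions, frames are the Lipschitz distributions on symmetric polymorphisms that Dalmau, Krokhin, and Manokaran (2018) use to characterize finite integrality gaps. Our contribution is to construct them without a lattice structure.

### 4.1 Existence

**Theorem 6.** *Let $\Gamma$ be full, have tree duality, and have a $(k+1)$-ary NU polymorphism. Then $\Gamma^+$ has a $k2^{d-1}$-stable quantile frame.*

*Proof.* For $u\in[0,1)$, define a finite instance $J_u$ whose variables are the rank vectors $\rho_p^u$, $p\in\Delta(A)$. For every $R\in\Gamma$ and every distribution on $R$, with marginals $p_1,\dots,p_m$, include the constraint

$$
R(\rho_{p_1}^u,\dots,\rho_{p_m}^u).
$$

For each $a\in A$, pin $\rho_{\delta_a}^u$ to $a$. We show that $J_u$ is satisfiable.

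Let $T$ be a tree over $J_u$ with $j$ pins. Let $v$ be a vertex over the rank vector $\rho_v$, with range $S$, possibly empty. If $j=0$, then $S=A$, because fullness lets us extend any label outward from $v$. For $j\ge1$, we claim that

$$
\rho_v(S)+1\le j. \tag{2}
$$

We use induction on the number of constraints of $T$.

*Case 1: $v$ belongs to at least two constraints.* Split $T$ at $v$ into branches. Branches without pins have range $A$ at $v$. Let the others have ranges $S_1,\dots,S_t$ and contain $j_1,\dots,j_t$ pins. Then $S=\bigcap_iS_i$. Choose $p$ with $\rho_p^u=\rho_v$. The union bound gives $1-p(S)\le\sum_i(1-p(S_i))$. By Lemma 5(ii) and induction, $\rho_v(S)+1\le\sum_i j_i=j$.

*Case 2: the only constraint containing $v$ is a pin to $a$.* Then $S=\{a\}$ and $\rho_v=\rho_{\delta_a}^u$, so $\rho_v(S)=0$.

*Case 3: the only constraint containing $v$ is $R(v_1,\dots,v_m)$, with $R\in\Gamma$ and $v=v_h$.* By construction, some distribution on $R$ has marginals $p_i$ with $\rho_{p_i}^u=\rho_{v_i}$. Remove this constraint. For $i\ne h$, let $S_i$ be the range of $v_i$ in its remaining subtree, and let $j_i$ count the pins there. A tuple of $R$ whose $i$-th entry lies in $S_i$ for all $i\ne h$ has its $h$-th entry in $S$. Therefore

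$$
1-p_h(S)\le\sum_{i\ne h:\ j_i\ge1}(1-p_i(S_i)).
$$

Lemma 5(ii) and induction again give (2).

Since $\rho_v(\emptyset)=k$, every tree with at most $k$ pins is satisfiable. By Lemma 3, every tree over $J_u$ is satisfiable, and tree duality gives a solution $s_u$ of $J_u$.

There are finitely many possible variables and constraints. Each occurs in $J_u$ for an interval of values of $u$, because its occurrence is the feasibility of a system of linear inequalities in $u$ and a distribution. We can thus choose $s_u$ piecewise constant in $u$. Set

$$
Q_p(u)=s_u(\rho_p^u).
$$

Coherence for $\Gamma$ and for pins holds by construction, and coherence for equality is automatic. Stability is Lemma 5(i). ∎

Near-unanimity is also necessary, with no complexity assumption.

**Proposition 7.** *If $\Gamma^+$ has an $L$-stable quantile frame, then $\Gamma$ has an NU polymorphism.*

*Proof.* Choose $n>\max\{2,Ld^2\}$. By coherence, for every $u$ the operation

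$$
g_u(a_1,\dots,a_n)=Q_{\frac1n\sum_i\delta_{a_i}}(u)
$$

is a polymorphism. For $a\ne b$, the distribution $(1-\frac1n)\delta_a+\frac1n\delta_b$ receives a label other than $a$ with probability at most $L/n$. A union bound over $(a,b)$ gives a value of $u$ for which $g_u$ is NU. ∎

### 4.2 Rounding

**Theorem 8.** *Under the assumptions of Theorem 6, a deterministic polynomial-time algorithm finds a labeling of cost at most $rk2^{d-1}$ times the value of (1).*

*Proof.* Take an optimal solution of (1) and put $\varepsilon_c=1-\pi_c(R_c)$. If $\varepsilon_c<1$, let $q_{c,i}$ be the $i$-th marginal of $\pi_c$ conditioned on $R_c$. Then $\mathrm{TV}(q_{c,i},p_{x_{c,i}})\le\varepsilon_c$.

Say that $c$ is *kept at $u$* if $\varepsilon_c<1$ and, for every $i$, the distributions $q_{c,i}$ and $p_{x_{c,i}}$ have the same rank vector at $u$. Lemma 5(i) gives

$$
\mathbb P(c\text{ is not kept at }U)\le rk2^{d-1}\varepsilon_c, \tag{3}
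$$

which is trivially true when $\varepsilon_c=1$.

Merge variables whose distributions have the same rank vector. Kept equalities are then satisfied automatically. The other kept constraints form a subinstance of $J_u$, so they are satisfiable. This subinstance has at most $(k+1)^{2^d}$ variables, a number depending only on $\Gamma$, and can be solved exhaustively.

Each rank changes at most once as $u$ runs through $[0,1)$. There are thus polynomially many breakpoints, and we try $u=0$ and each of them. By (3), the best labeling found has the stated cost. ∎

Appendix B summarizes the procedure. We can now state the classification.

**Theorem 9 (Dichotomy).** *Let $\Gamma$ be reflexive, or let it be full and have tree duality.*

*(i) If $\Gamma$ has a $(k+1)$-ary NU polymorphism, then $\operatorname{MinCSP}(\Gamma^+)$ has a deterministic polynomial-time $rk2^{d-1}$-approximation.*

*(ii) If $\Gamma$ has no NU polymorphism, then $\operatorname{MinCSP}(\Gamma^+)$ has no polynomial-time constant-factor approximation unless P = NP.*

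*Proof.* Part (i) follows from Theorems 4 and 8. Part (ii) is Theorem 1. ∎

## 5 Applications

### 5.1 Terminal Labeling and Posets

Fix a finite set $\mathcal F$ of nonnegative rational cost functions on $A$, each vanishing on constant tuples. Assume that $\mathcal F$ contains the cut cost $\mathbf 1_{\{a\ne b\}}$. In *$\mathcal F$-terminal labeling*, some variables have mandatory labels, and we minimize a nonnegatively weighted sum of functions from $\mathcal F$.

**Corollary 10.** *Unless P = NP, $\mathcal F$-terminal labeling has a constant-factor approximation if and only if the zero sets of the functions in $\mathcal F$ have a common NU polymorphism.*

*Proof.* The zero sets form a reflexive language $\Gamma$. Replacing every positive function value by $1$ changes all costs by at most a constant factor. To enforce a mandatory label $a$ at $x$, include its pin and impose $p_x=\delta_a$ in (1). This pin is always kept, so Theorem 8 applies. Conversely, a weighted pin can be expressed as a cut cost to a terminal, so the hardness in Theorem 9 transfers. ∎

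For a finite poset $A$, *monotone completion* takes a weighted digraph in which some vertices are labeled. It asks for a minimum-weight set of arcs whose removal allows the labels to be extended monotonically.

**Corollary 11.** *For a finite poset $A$, the following are equivalent:*

*(i) There is a monotone NU operation on $A$.*

*(ii) There are measurable maps $Q_p:[0,1)\to A$ and $L<\infty$ such that $Q_{\delta_a}\equiv a$, stability holds with constant $L$, and $p\preceq q$ implies $Q_p\le Q_q$ pointwise.*

*Unless P = NP, these conditions hold exactly when monotone completion has a constant-factor approximation.*

*Proof.* By Strassen's theorem, (ii) describes a frame for $\{\le\}^+$. Apply Theorems 4 and 6 and Proposition 7. The last statement follows from Corollary 10, since two opposite arcs express the cut cost within a factor of two. ∎

### 5.2 Undirected Graphs

For a graph $H$, the problem $\operatorname{MinCSP}(H^+)$ is the optimization version of retraction onto $H$.

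**Corollary 12.** *Let $H$ be an undirected graph without isolated vertices. Assuming the UGC and P ≠ NP, $\operatorname{MinCSP}(H^+)$ has a constant-factor approximation if and only if $H$ has both a loop and an NU polymorphism. The algorithmic direction is unconditional.*

*Proof.* The edge relation is full, so Theorems 4(ii) and 8 give the algorithm. Without an NU polymorphism, Theorem 1 applies. If $H$ has no loop, the complete graph on $d+1$ variables is an unsatisfiable instance. Its BLP value is zero, attained by giving every variable the uniform distribution on the ends of one edge. The gap is infinite, and Theorem 2 applies. ∎

### 5.3 Beyond Lattices

The following languages are covered by Theorem 9 but not by the lattice-based theorems.

**Example 2.** Let $A=\{0,\dots,m\}$ with $m\ge3$, and consider the reflexive relation

$$
R=\{(x,y,z):z\ge\min(x,y)-1\}.
$$

Put $k=2^{m-1}+1$. Let $g(a_0,\dots,a_k)$ be the largest $j\in\{1,\dots,m\}$ such that at most $2^{m-j}$ arguments are smaller than $j$, or $0$ if there is none. The qualifying values of $j$ form an initial segment, and $g$ is NU.

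If $(x_i,y_i,z_i)\in R$, then $z_i<j-1$ forces $x_i<j$ or $y_i<j$. Hence $g(x),g(y)\ge j\ge2$ implies $g(z)\ge j-1$. So $g$ preserves $R$, and Theorem 9(i) applies.

The lattice-based theorems would require a polymorphism $h$ satisfying these identities of $x\cap(y\cup z)$:

$$
h(x,x,y)=h(x,y,x)=x,\qquad h(x,y,y)=h(y,x,x).
$$

Let $b=h(m,0,0)=h(0,m,m)$. Applying $h$ to $(m,m,m),(m,0,0),(0,m,0)$ gives $(m,m,b)\in R$, so $b\ge2$. Applying it to $(m,0,0),(0,m,0),(0,m,0)$ gives $(b,b,0)\in R$, so $b\le1$. No such $h$ exists.

These languages also show that the ratio must in general be exponential in $d$, even for $r=3$. Given a $2^{m-1}$-uniform hypergraph, pin each vertex to $m$ with weight one. Above each hyperedge, build a complete binary tree of $R$-constraints, with the parent in the third position, and pin its root to $0$. Give these additional constraints prohibitively large weights.

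The additional constraints force the vertices not labeled $m$ to form a vertex cover. Conversely, labeling a cover by $0$ and the other vertices by $m$ lets us satisfy them all. Vertex cover in $n$-uniform hypergraphs, $n\ge3$, is NP-hard to approximate within $n-1-\epsilon$ (Dinur et al. 2005). It is therefore NP-hard to achieve the ratio $2^{d-2}-1-\epsilon$ here.

## 6 Conclusion

We have shown that near-unanimity is the exact boundary of constant-factor approximability for terminal labeling, and in particular for retraction onto posets and reflexive digraphs. One shared uniform variable turns the separate couplings of the BLP into a single labeling. The same construction classifies undirected graphs under the UGC.

For arbitrary languages the question remains open. Our proof uses fullness to disregard branches without pins. Without fullness, such branches can restrict labels, and Lemma 3 does not bound their number. A natural next question is whether every language that has an NU polymorphism, and whose satisfiability is decided by the BLP, has a stable quantile frame.

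## References

Baker, K. A.; and Pixley, A. F. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

Barto, L. 2013. Finitely related algebras in congruence distributive varieties have near unanimity terms. *Canadian Journal of Mathematics* 65.

Barto, L.; and Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM* 61.

Barto, L.; Kozik, M.; and Willard, R. 2012. Near unanimity constraints have bounded pathwidth duality. In *LICS*.

Călinescu, G.; Karloff, H.; and Rabani, Y. 2000. An improved approximation algorithm for multiway cut. *Journal of Computer and System Sciences* 60.

Dalmau, V.; Kozik, M.; Krokhin, A.; Makarychev, K.; Makarychev, Y.; and Opršal, J. 2019. Robust algorithms with polynomial loss for near-unanimity CSPs. *SIAM Journal on Computing* 48.

Dalmau, V.; and Krokhin, A. 2013. Robust satisfiability for CSPs: Hardness and algorithmic results. *ACM Transactions on Computation Theory* 5.

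Dalmau, V.; Krokhin, A.; and Manokaran, R. 2018. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences* 97.

Dinur, I.; Guruswami, V.; Khot, S.; and Regev, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34.

Ene, A.; Vondrák, J.; and Wu, Y. 2013. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *SODA*.

Feder, T.; and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28.

Fill, J. A.; and Machida, M. 2001. Stochastic monotonicity and realizable monotonicity. *Annals of Probability* 29.

Khanna, S.; Sudan, M.; Trevisan, L.; and Williamson, D. P. 2001. The approximability of constraint satisfaction problems. *SIAM Journal on Computing* 30.

Kleinberg, J.; and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49.

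Kun, G.; O'Donnell, R.; Tamaki, S.; Yoshida, Y.; and Zhou, Y. 2012. Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*.

Larose, B.; and Zádori, L. 1997. Algebraic properties and dismantlability of finite posets. *Discrete Mathematics* 163.

Maróti, M.; and Zádori, L. 2012. Reflexive digraphs with near unanimity polymorphisms. *Discrete Mathematics* 312.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

van der Laag, R.; Wang, H.; Bäck, T.; and Fan, Y. 2025. Center-outward q-dominance: A sample-computable proxy for strong stochastic dominance in multi-objective optimisation. arXiv:2511.12545.

## A Proof of Theorem 4

Let $g$ be a $(k+1)$-ary NU polymorphism, and let $I$ be an instance without pins. Give each variable $x$ a nonempty set $A_x\subseteq A$ closed under $g$. A labeling of a tree over $I$ is *valid* if it satisfies the constraints and uses labels from $A_x$ at vertices over $x$. Valid labelings are closed under $g$.

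Two vertices $v,w$ over $x$ in a tree, possibly equal, define the relation $\{(s(v),s(w)):s\text{ valid}\}$. Let $\mathcal R_x$ be the set of all such relations. Products of relations denote composition, and $C+F$ is the image of $C$ under $F$. We assume:

(a) In every tree, every label of $A_x$ at a vertex over $x$ extends to a valid labeling.

(b) For all $F,F'\in\mathcal R_x$, we have $F\subseteq(FF')^N$ for all sufficiently large $N$.

A nonempty $B\subseteq A_x$ is *absorbing* if $g(a_0,\dots,a_k)\in B$ whenever all arguments lie in $A_x$ and at most one lies outside $B$. Singletons, $A_x$ itself, and nonempty intersections of absorbing sets are absorbing.

Given lists $L_x\subseteq A_x$, a valid labeling is *admissible* if it respects them. The lists are *feasible* if every tree over $I$ has an admissible labeling.

**Lemma 13.** *Under (a) and (b), every feasible family of absorbing lists contains a solution of $I$.*

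*Proof.* Shrink the lists to an inclusion-minimal feasible family of absorbing sets. It suffices to prove that all lists are singletons, since trees with one constraint then show that they form a solution. Ranges below refer to admissible labelings.

*Step 1: ranges.* Restrict any vertices of a tree to absorbing sets. The set of possible labels at a vertex $v$, if nonempty, is absorbing. Indeed, take $k$ labelings obeying the restrictions and, by (a), one valid labeling with an arbitrary label at $v$. Applying $g$ to them in any order gives a labeling that obeys the restrictions.

Consequently, every vertex $v$ over $x$ in every tree $T$ has range $L_x$. Otherwise we could replace $L_x$ by that smaller range. The new lists would be feasible, as we see by attaching a copy of $(T,v)$ to every vertex over $x$ in any given tree.

*Step 2: arrows.* Suppose that $B=L_x$ has at least two elements. For absorbing sets $C,C'\subsetneq B$, write $C\to C'$ *with weight $t$* if there are a tree, a vertex $v$ over $x$, and a set $J$ of $t$ vertices over $x$ such that:

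- restricting $J$ to $C$ gives range $C'$ at $v$;
- restricting any proper subset of $J$ to $C$ gives range $B$ at $v$.

A single vertex gives $C\to C$. Arrows compose, and their weights multiply. To see this, attach a copy of the first tree, by its vertex $v$, at each restricted vertex of the second. Removing one restriction restores range $B$ for that copy, and hence for the whole tree.

Every weight is at most $k$. Otherwise, choose $b\in B\setminus C'$ and omit $k+1$ restrictions one at a time. This gives $k+1$ labelings with label $b$ at $v$. Their image under $g$ obeys all restrictions and still has label $b$, a contradiction.

By finiteness and transitivity, we can choose $C$ such that $C\to C'$ implies $C'\to C$. Let $C_1,\dots,C_m$ be all sets with $C\to C_i$; they include $C$. The arrows $C\to C_i$ and $C_i\to C$ have weight one, since otherwise repeated composition would give weights above $k$.

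*Step 3: an absorbing set that contains every $C_i$ but not $B$.* An arrow of weight one is given by a tree with an input vertex and an output vertex. Concatenate the trees for

$$
C\to C_1\to C\to C_2\to\cdots\to C_m\to C
$$

into a tree $P$. Let $E$ and $F$ be its input–output relations for admissible and for valid labelings, respectively. Then $E\subseteq F$ and $C+E=C$, and both projections of $E$ equal $B$.

Let $D$ be the set of labels reachable from $C$ by $F$-walks. By (b), with the identity as first relation, $F^N$ is reflexive for all large $N$. Thus $D=C+F^N$ for large $N$, and $D$ is absorbing by Step 1. Cutting $P$ at the junction for $C_i$ factors $F=F'F''$ with $C_i\subseteq C+F'$. Hence (b) gives $C_i\subseteq D$.

We claim that $B\not\subseteq D$. Every element of $B\setminus C$ has an $E$-predecessor, necessarily in $B\setminus C$. So some $b\in B\setminus C$ lies on an $E$-cycle. Suppose that $b\in D$. Every element of $C$ has an $E$-predecessor in $C$, so $b$ is $F$-reachable from some $c\in C$ on an $E$-cycle. For a large common multiple $N$ of the two cycle lengths,

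$$
(c,c),(b,b)\in E^N,\qquad(c,b)\in F^N.
$$

Concatenate $k+1$ blocks, each consisting of $N$ copies of $P$. For $0\le i\le k$, let $s_i$ pass admissibly from $c$ to $c$ in each block before block $i$, validly from $c$ to $b$ in block $i$, and admissibly from $b$ to $b$ in each later block. At every vertex, at most one $s_i$ violates the list. Therefore $g(s_0,\dots,s_k)$ is admissible, with input $c$ and output $b$. This contradicts $C+E=C$, so $b\notin D$.

*Step 4: shrinking the list.* We show that replacing $L_x$ by $B\cap D$ preserves feasibility. Given a tree, visit its vertices over $x$ in turn. Maintain a set $J$, initially empty, such that some admissible labeling maps $J$ into $C$.

If the current vertex $v$ has range $B$ under these restrictions, add it to $J$. Otherwise, take a minimal subset of $J$ whose restriction to $C$ makes the range at $v$ smaller than $B$. That range is nonempty and absorbing, so it is the target of an arrow from $C$. It is therefore some $C_i\subseteq D$.

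At the end, an admissible labeling that maps $J$ into $C$ maps every vertex over $x$ into $B\cap D$. This contradicts minimality. ∎

*Proof of Theorem 4.* Take an instance all of whose trees are satisfiable. No variable has conflicting pins. We remove the pins and apply Lemma 13, with singleton lists at pinned variables and lists $A_x$ elsewhere. It remains to choose the sets $A_x$.

(i) Take $A_x=A$. Constant labelings give (a), and they make every relation in $\mathcal R_x$ reflexive, which gives (b). The lists are feasible by hypothesis.

(ii) We may assume that the instance is connected and has an edge constraint. If it has no pin, map it to a loop. Otherwise, let $x_0$ be pinned to $a$, and let $K$ be the component of $a$ in the graph.

If $K$ is not bipartite, put $A_x=K$. Any two vertices of $K$ are joined by walks of every sufficiently large length, which gives (b).

If $K$ is bipartite, the instance has no odd closed walk. Otherwise it would have one through $x_0$, which unrolls to an unsatisfiable path with both ends pinned to $a$. Let $A_x$ be the side of $K$ determined by the parity of the distance from $x_0$ to $x$. Two vertices over the same variable are then at even distance, so every relation in $\mathcal R_x$ is reflexive. This gives (b).

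In both cases, (a) holds because there are no isolated vertices. Each $A_x$ is the set of endpoints of walks of some fixed length from $a$, so it is closed under $g$. A path from $x_0$ to any pinned variable $x$ shows that its prescribed label lies in $A_x$.

Finally, the lists are feasible. For a tree with no vertex over a pinned variable, this follows from (a). For any other tree, attach the pins and take a solution, which is valid by connectivity. ∎

## B Rounding Algorithm

**Algorithm 1: Rounding in a common frame**

**Input:** an instance of $\operatorname{MinCSP}(\Gamma^+)$, with $\Gamma$ as in Theorem 6.

1. Solve (1).
2. For each constraint with $\pi_c(R_c)>0$, compute the marginals $q_{c,i}$ of $\pi_c(\,\cdot\mid R_c)$.
3. For $u=0$ and each breakpoint of the rank vectors of the $p_x$ and $q_{c,i}$:
   - keep the constraints with $\pi_c(R_c)>0$ and $\rho^u_{q_{c,i}}=\rho^u_{p_{x_{c,i}}}$ for all $i$;
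   - merge variables with equal rank vectors;
   - find a labeling that satisfies all kept constraints.

**Output:** the cheapest labeling found.
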